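\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax \let\proof\relax \let\endproof\relax
\usepackage{enumitem,amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathbf{W}} \newcommand{\D}{\mathbf{D}} \newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}} \newcommand{\Z}{\mathbf{Z}} \newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}} \newcommand{\cL}{\mathcal{L}} \newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}} \newcommand{\eps}{\varepsilon}

\title{\LARGE \bf The Price of Fluctuating Devices in Large Stepsize\\
Federated Learning on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

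\begin{document}
\maketitle

\begin{abstract}
We determine how changes in device speed over time affect the last iterate of Federated Averaging ({\tt FedAvg}) for multinomial logistic regression on data with margin $\gamma$. Suppose that the number of local steps of each device varies within a factor $\kappa$. For any stepsizes with product $\bar\eta$, and after an explicit burn-in, the loss in round $R$ is at most $16\,\kappa^{\ln(2/\gamma)}/(\bar\eta\gamma^2R)$. The exponent is optimal up to an additive constant: for large $\kappa$, a suitable schedule inflates the loss by $\kappa^{\ln(1/(6\gamma))}$ infinitely often, whatever the stepsizes. Every $\kappa>1$ already raises the power of $1/\gamma$ in the worst-case rate. We also locate the limit of stability. If devices may be absent for $r^\beta$ rounds at time $r$, then the boundary between guaranteed convergence and unbounded loss is at $1/\beta=\ln(1/\gamma)+\cO(1)$.
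\end{abstract}

\section{Introduction}
The devices in a federated learning system \cite{mcmahan} do unequal amounts of work. Some differences are permanent, such as those in hardware. Others come and go with battery level, competing jobs and connectivity. For general objectives, even the permanent differences bias {\tt FedAvg}, since faster devices receive more weight \cite{fednova}.

Logistic regression on separable data appears to escape this problem, because all positive reweightings of the data have the same separators. It is also very tolerant of large stepsizes. Gradient descent converges with every constant stepsize \cite{wu2023,wu2024}, and so does {\tt FedAvg} with identical devices \cite{crawshaw}. Wong, Wai and Yau \cite{wong} recently extended this theory to devices with different, fixed numbers of local steps. When these numbers are nearly equal, they obtained the last-iterate rate $\cO(1/(\gamma^2R))$ with no penalty for heterogeneity. They interpret the algorithm as a high-gain feedback loop, and ask how its stability and its dynamics depend on the duty cycles of the actuators.

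Duty cycles are rarely fixed. Once they vary, the algorithm descends a different reweighted objective in each round, and none of these objectives has to decrease. This leads to our question:
\begin{center}
\textit{How much fluctuation of its devices can {\tt FedAvg} tolerate, and what does the fluctuation cost?}
\end{center}
One might expect that weights varying by a factor $\kappa$ cost a factor of about $\kappa$. In fact the cost compounds across the time scales of the problem, and there are about $\ln(1/\gamma)$ such scales. Our results are as follows.
\begin{itemize}[leftmargin=*]
\item For arbitrary stepsizes and arbitrary nominal speeds, fluctuation by a factor $\kappa$ inflates the last-iterate bound by at most $\kappa^{\ln(2/\gamma)}$ (Theorem~\ref{thm:upper}). Absent devices and minibatches are allowed.
\item For large $\kappa$, the inflation can reach $\kappa^{\ln(1/(6\gamma))}$ (Theorem~\ref{thm:lower}). Thus the worst-case exponent is $\ln(1/\gamma)+\cO(1)$. Three devices suffice for an exponent of the same order.
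\item Absences of length $r^\beta$ preserve convergence if $1/\beta>\ln(1/\gamma)+3$. They can make the loss unbounded if $1/\beta<\ln(1/\gamma)-2$. No choice of constant stepsizes prevents this.
\item For all $\kappa>1$, and as a function of the rank of the data too, we determine the logarithm of the inflation up to absolute constants (Theorem~\ref{thm:cube}).
\end{itemize}

\noindent{\bf Notations.} We write $[n]=\{1,\dots,n\}$. Norms and inner products are Euclidean for vectors and Frobenius for matrices, and $\ee_k$ is a standard basis vector.

\section{Problem Setup and FedAvg Algorithm}
We use the model of \cite{wong}. Device $i\in[m]$ stores $n_i$ samples $(\mathbf{x}_{i,j},y_{i,j})\in\mathbb{R}^d\times[K]$, and $n=\sum_in_i$. A model $\W\in\mathbb{R}^{K\times d}$ with rows $\mathbf{w}_k^\top$ has the sample losses
\[
\ell_{i,j}(\W)=\ln\sum_{k=1}^K\exp\big((\mathbf{w}_k-\mathbf{w}_{y_{i,j}})^\top\mathbf{x}_{i,j}\big).
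\]
The local and global objectives are $\cL_i=\frac1{n_i}\sum_j\ell_{i,j}$ and $\cL=\sum_i\frac{n_i}{n}\cL_i$.

In Algorithm~\ref{alg}, device $i$ takes $T_i^{(r)}\ge0$ local steps in round $r$. It is \emph{absent} if $T_i^{(r)}=0$. The step counts and the minibatches form the \emph{schedule}. A step with minibatch $\mathcal{B}\subseteq[n_i]$ performs $n_i/|\mathcal{B}|$ units of \emph{work} on each sample in $\mathcal{B}$. With full batches, the work on a sample is just the number of local steps. The algorithm of \cite{wong} is the full-batch case with $T_i^{(r)}$ independent of $r$. We put $\bar\eta=\eta_g\eta_l$.

\begin{algorithm}[t]
\caption{{\tt FedAvg} with Fluctuating Devices}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\W^{(0)}$, stepsizes $\eta_l,\eta_g>0$.
\FOR{$r=0,1,2,\dots$}
\FOR{each device $i$}
\STATE $\D_i\leftarrow\W^{(r)}$.
\STATE Repeat $T_i^{(r)}$ times, each with its own minibatch $\mathcal{B}$:\\
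\quad $\D_i\leftarrow\D_i-\frac{\eta_l}{|\mathcal{B}|}\sum_{j\in\mathcal{B}}\nabla\ell_{i,j}(\D_i)$.
\ENDFOR
\STATE $\W^{(r+1)}=\W^{(r)}+\eta_g\sum_i\frac{n_i}{n}(\D_i-\W^{(r)})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Earlier analyses do not cover this setting. The last-iterate bound of \cite{crawshaw} needs equal step counts. That of \cite{wong} needs fixed counts whose relative deviation from their average is at most $\gamma/(20\sqrt K)$. For separable data, cyclic and random orderings were analyzed with small stepsizes in \cite{nacson,jung}. General guarantees under arbitrary participation \cite{mifa,wangji} restrict the stepsizes, and they concern an averaged iterate or a stationarity measure. To our knowledge, neither an upper nor a lower bound of the kind given below was known.

The first two assumptions are those of \cite{wong}. The third replaces fixed speeds.
\begin{assumption}[Bounded Features]\label{as:b}
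$\|\mathbf{x}_{i,j}\|\le1$ for all $i,j$.
\end{assumption}
\begin{assumption}[Margin]\label{as:m}
Some $\W_\star$ with $\|\W_\star\|\le1$ satisfies $(\mathbf{w}_{\star,y_{i,j}}-\mathbf{w}_{\star,k})^\top\mathbf{x}_{i,j}\ge\gamma>0$ for all $i,j$ and $k\ne y_{i,j}$.
\end{assumption}
\begin{assumption}[Bounded Fluctuation]\label{as:f}
There are an integer $\tau\ge1$ and reals $\kappa,T_1,\dots,T_m\ge1$ with the following property. In any $\tau$ consecutive rounds among $0,\dots,R-1$, the total work on each sample of device $i$ lies in $[T_i,\kappa T_i]$.
\end{assumption}
The nominal speeds $T_i/\tau$ may differ arbitrarily across devices. The parameter $\kappa$ measures only how far each device strays from its own nominal speed.

\section{Large Stepsize Convergence Analysis}
For each triple $a=(i,j,k)$ with $k\ne y_{i,j}$, define
\[
\Z_a=(\ee_{y_{i,j}}-\ee_k)\mathbf{x}_{i,j}^\top,\qquad u_a(\W)=\langle\Z_a,\W\rangle .
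\]
We call $u_a$ a \emph{margin} of $\W$. Let $p$ be the dimension of the span of the $\Z_a$, and set
\begin{equation}\label{eq:chi}
\chi=\min\Big\{\ln\frac2\gamma,\,2p+1\Big\},\quad
\eps_\kappa=\min\Big\{\ln\kappa,\frac{\ln^2\kappa}{8}\Big\}.
\end{equation}
Since $\gamma\le\|\Z_a\|\le\sqrt2$, we have $\chi>0$. Let $\bar T$ be an upper bound on $T_i^{(r)}$ for $r<R$. The burn-in involves $\nu=1+n/\eta_g$ and
\begin{align*}
B&=\ln(1+K\bar\eta\bar TR)+(2\eta_l+\bar\eta)\bar T,\\
M&=4B/\gamma^2+2(1+\|\W^{(0)}\|)/\gamma .
\end{align*}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:b}--\ref{as:f} hold. For all $\eta_g,\eta_l>0$ and all $\W^{(0)}$, if
\begin{equation}\label{eq:burn}
R\ge640(1+\chi)\,\tau\,e^{\chi\eps_\kappa}\,(n/\bar\eta+4\nu\kappa)\,M,
\end{equation}
then
\begin{equation}\label{eq:upper}
\sum_{i=1}^m\frac{n_i}{n}\frac{T_i}{\tau}\cL_i(\W^{(R)})
\le\frac{16\,e^{\chi\eps_\kappa}}{\bar\eta\gamma^2R}
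\le\frac{16\,\kappa^{\ln(2/\gamma)}}{\bar\eta\gamma^2R}.
\end{equation}
\end{theorem}
The right side of \eqref{eq:burn} is logarithmic in $R$, so for fixed parameters the condition holds for all large $R$. Fixed speeds correspond to $\tau=\kappa=1$. In that case \eqref{eq:upper} gives a last-iterate rate without the near-equality condition of \cite{wong}.

We say that a schedule has \emph{absences at most $r^\beta$} if, for every $r$, each device is present in some round of $[r-r^\beta,r]$.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:b} and \ref{as:m} hold, and let $T_i^{(r)}\le\bar T$ for all $i,r$. The following hold for all $\eta_g,\eta_l>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If a full-batch schedule has absences at most $r^\beta$ with $0<\beta<1/(2+\chi)$, then
\[
\cL(\W^{(R)})=\cO(R^{-1+\beta(1+\chi)})\to0 .
\]
\item Suppose that the schedules of different rounds are i.i.d., and that each sample of device $i$ receives expected work $t_i>0$ per round. Then almost surely
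\[
\limsup_{R\to\infty}R\sum_i\frac{n_i}{n}t_i\,\cL_i(\W^{(R)})\le\frac{16}{\bar\eta\gamma^2}.
\]
\end{enumerate}
\end{corollary}
Part (ii) says that independent randomness carries no asymptotic penalty. It covers the reshuffled local SGD that \cite{wong} examined experimentally and left for future analysis. Persistent fluctuation behaves differently, as our main lower bound shows.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<1/6$ and $A=\ln\frac1{6\gamma}$. There is a binary dataset satisfying Assumptions~\ref{as:b} and \ref{as:m} such that the following hold for $\W^{(0)}=\mathbf{0}$ and all $\eta_g,\eta_l>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every sufficiently large integer $\kappa$, some full-batch schedule with $T_i^{(r)}\in\{1,\kappa\}$ gives
\[
\limsup_{R\to\infty}R\,\cL(\W^{(R)})\ge\frac{\kappa^A}{\bar\eta\gamma^2}.
\]
\item For every $\beta\ge1/A$, some full-batch schedule with $T_i^{(r)}\in\{0,1\}$ and absences at most $r^\beta$ gives $\limsup_{R\to\infty}\cL(\W^{(R)})=\infty$.
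\end{enumerate}
If $\gamma\le1/100$, both statements also hold for a dataset on $m=3$ devices, with $A=\frac1{14}\ln\frac1\gamma$.
\end{theorem}

On these datasets, the schedule $T_i^{(r)}\equiv1$ gives $R\,\cL(\W^{(R)})\to1/(\bar\eta\gamma^2)$; see Lemma~\ref{lem:rec}. Hence the factor $\kappa^A$ in (i) is caused entirely by \emph{additional} local work.

Let $\beta_\star(\gamma)$ be the supremum of the $\beta$ for which absences at most $r^\beta$ guarantee $\cL(\W^{(R)})\to0$, over all datasets with margin $\gamma$ and all full-batch schedules with bounded step counts. For $\gamma<1/6$ and any stepsizes, Corollary~\ref{cor} and Theorem~\ref{thm:lower} give
\begin{equation}\label{eq:beta}
\ln\frac1{6\gamma}\le\frac1{\beta_\star(\gamma)}\le2+\ln\frac2\gamma .
\end{equation}
For example, take the margin $\gamma=10^{-3}$ used in the experiments of \cite{wong}. The worst-case exponent of $\kappa$ then lies between $5.1$ and $7.7$. Absences of $r^{0.1}$ rounds always allow convergence, while absences of $r^{0.2}$ rounds can make the loss unbounded.

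How large $\kappa$ must be in Theorem~\ref{thm:lower} depends on the dataset and the stepsizes. The next result has no such requirement.

\begin{theorem}\label{thm:cube}
Let $q$ be an integer with $1\le q\le\log_2(1/\gamma)$. There is a binary dataset with $p=q+1$, satisfying Assumptions~\ref{as:b} and \ref{as:m}, with the following property. For $\W^{(0)}=\mathbf{0}$, all $\eta_g,\eta_l>0$ and all integers $T'>T\ge1$, some full-batch schedule with $T_i^{(r)}\in\{T,T'\}$ gives
\[
\limsup_{R\to\infty}R\,\cL(\W^{(R)})\ge
\frac{\big(\cosh\frac{\ln\kappa}{8}\big)^{q-1}}{2\bar\eta T\gamma^2},
\qquad\kappa=\frac{T'}{T}.
\]
\end{theorem}
Here $\ln\cosh(\frac18\ln\kappa)=\Theta(\eps_\kappa)$. For $\gamma\le1/4$ and rank at most $p$, where $p\ge3$, the largest permitted $q$ satisfies $q-1=\Theta(\chi)$. So the exponent $\chi\eps_\kappa$ in \eqref{eq:upper} has the correct order in $\kappa$, $\gamma$ and $p$ simultaneously. In high dimension, the usual factor $\gamma^{-2}$ becomes $\gamma^{-2-\Theta(\eps_\kappa)}$.

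\begin{remark}
Our proofs connect fluctuating devices to the last iterate of the subgradient method. Its logarithmic overhead was established in \cite{shamir,harvey}, and Zamani and Glineur \cite{zamani} found its exact value for constant steps. Their moving comparator and their worst-case example guided Lemma~\ref{lem:flow} and the first dataset of Theorem~\ref{thm:lower}. The rank bound in Lemma~\ref{lem:flow} is a continuous-time counterpart of the finite-dimensional analysis in \cite{beretta}. The Moreau envelope was used as a potential in \cite{davis}. In our setting the subgradient method acts on the \emph{logarithm} of the loss, with an error set by $\kappa$ that does not shrink with the stepsize. This turns an additive logarithm into an exponent.
\end{remark}

The theorems are proved below. The proofs of all lemmas are in the appendices.

\subsection{Proof of Theorem \ref{thm:upper}}
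For $a=(i,j,k)$, put
\[
S_{i,j}(\W)=\sum_{k'\ne y_{i,j}}e^{-u_{(i,j,k')}(\W)},\quad
\phi_a=\frac{e^{-u_a}}{1+S_{i,j}} .
\]
Then $\ell_{i,j}=\ln(1+S_{i,j})$ and $-\nabla\ell_{i,j}=\sum_k\phi_{(i,j,k)}\Z_{(i,j,k)}$. Therefore
\begin{equation}\label{eq:rep}
\W^{(r+1)}-\W^{(r)}=\sum_a\alpha_a^{(r)}\Z_a,
\end{equation}
where each unit of work on sample $(i,j)$ at a local iterate $\D$ contributes $\frac{\bar\eta}{n}\phi_a(\D)$ to $\alpha_a^{(r)}$. The \emph{mass} of a set of local steps is the sum of their contributions over all $a$. We write $h_r$ for the mass of round $r$. The perceptron argument \cite{novikoff} bounds the total mass.

\begin{lemma}\label{lem:mass}
For every schedule, $\sum_{r<R}h_r\le M$.
\end{lemma}

Let $\omega_a=T_i/n$ for $a=(i,j,k)$, and define
\[
\cE(\W)=\sum_a\omega_ae^{-u_a(\W)},\qquad g=\ln\cE .
\]
The left side of \eqref{eq:upper} is at most $\cE(\W^{(R)})/\tau$. The function $g$ is smooth, convex and $\sqrt2$-Lipschitz, and
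\begin{equation}\label{eq:slope}
g(\W+t\W_\star)\le g(\W)-\gamma t\qquad(t\ge0).
\end{equation}
The key estimate limits how far $g$ can rise along a path that follows approximate gradients.

\begin{lemma}\label{lem:flow}
Let $\eps>0$. Let $\W(\theta)$, $0\le\theta\le S$, be a piecewise linear path with velocities in the span of the $\Z_a$. Suppose that, away from its breakpoints,
\begin{equation}\label{eq:sub}
\langle\dot\W,\W-\Y\rangle\le g(\Y)-g(\W)+\eps\quad\text{for all }\Y .
\end{equation}
Then $g(\W(S))\le g(\W(0))+\chi\eps-\gamma^2S/2$.
\end{lemma}

Reweighted gradient steps trace out such a path, which gives the following.

\begin{lemma}\label{lem:disc}
Let $\V_{s+1}=\V_s+\sum_a\alpha_{a,s}\Z_a$ for $0\le s<N$. Suppose that $\sum_a\alpha_{a,s}\le h$ and
\[
0<c\le\frac{\alpha_{a,s}}{\omega_ae^{-u_a(\V_s)}}\le\kappa'c
\]
for all $a,s$. Then, with $\eps=\eps_{\kappa'}+4h$,
\[
\cE(\V_N)\le e^{\chi\eps}\min\Big\{\cE(\V_0),\frac{2}{c\gamma^2N}\Big\}.
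\]
\end{lemma}

We apply this lemma to \emph{blocks} of $\tau$ consecutive rounds. Set
\[
\delta=\frac1{20(1+\chi)},\quad
\cE_0=\frac{\delta}{n+4\nu\bar\eta\kappa},\quad
\Lambda=2e^{\chi\eps_\kappa}.
\]
Consider a block that starts at $\V$, and list its local steps in an order of execution. We have $|\langle\Z_a,\Z_{a'}\rangle|\le2$. A local displacement is $n/(\eta_gn_i)\le\nu$ times its contribution to the server. Hence, if the steps of the block that precede a local iterate $\D$ have mass at most $\delta/(2\nu)$, then
\begin{equation}\label{eq:close}
|u_a(\D)-u_a(\V)|\le\delta\quad\text{for all }a .
\end{equation}

\emph{Step 1: a block with small loss is a reweighted gradient step.}
Suppose that $\cE(\V)\le\cE_0$. As long as \eqref{eq:close} holds, $\phi_a(\D)\le e^\delta e^{-u_a(\V)}$. By Assumption~\ref{as:f}, the mass up to and including the current step is then at most $e^\delta\bar\eta\kappa\cE_0\le\delta/(2\nu)$. By induction, \eqref{eq:close} holds throughout the block, and the block has mass at most $\delta/2$.

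Moreover, $S_{i,j}(\D)\le e^\delta n\cE_0\le2\delta$, so $\phi_a(\D)\ge e^{-3\delta}e^{-u_a(\V)}$. The block is thus one step of Lemma~\ref{lem:disc}, with
\[
c=e^{-3\delta}\bar\eta,\qquad\kappa'=e^{4\delta}\kappa,\qquad h=\delta/2 .
\]
Since $\eps_\kappa$ is $2$-Lipschitz in $\ln\kappa$, the resulting $\eps$ is at most $\eps_\kappa+10\delta$. Consequently
\begin{equation}\label{eq:Lam}
e^{3\delta}e^{\chi\eps}\le\Lambda .
\end{equation}

\emph{Step 2: a block with small mass has small loss.}
Suppose that the block has mass $H\le\bar\eta\cE_0/4$. Then $H\le\delta/(2\nu)$, so \eqref{eq:close} holds throughout, and
\[
H\ge e^{-\delta}\frac{\bar\eta}{n}\sum_{i,j}T_i\frac{S_{i,j}(\V)}{1+S_{i,j}(\V)} .
\]
As $H\le\bar\eta/(4n)$ and $T_i\ge1$, every $S_{i,j}(\V)$ is at most $1$. The same display now gives $\cE(\V)\le4H/\bar\eta$.

\emph{Step 3: conclusion.}
Let $Q=\lfloor R/(2\tau)\rfloor$. Condition \eqref{eq:burn} implies $R\ge2\tau$, and
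\[
Q\ge\frac{R}{4\tau}\ge\frac{4\Lambda M}{\bar\eta\cE_0}.
\]
Cut the last $2Q\tau$ rounds before $R$ into $2Q$ blocks. By Lemma~\ref{lem:mass}, one of the first $Q$ blocks has mass at most $\bar\eta\cE_0/(4\Lambda)$. Let $\V_0$ be its starting point, and let $\V_1,\dots,\V_N=\W^{(R)}$ be the later block boundaries. Then $N\ge Q$, and Step 2 gives $\cE(\V_0)\le\cE_0/\Lambda$.

If $\cE\le\cE_0$ at $\V_0,\dots,\V_{s-1}$, then Step 1, Lemma~\ref{lem:disc} and \eqref{eq:Lam} give $\cE(\V_s)\le\Lambda\cE(\V_0)\le\cE_0$. By induction, Lemma~\ref{lem:disc} applies to all $N$ blocks. It yields
\[
\cE(\W^{(R)})\le\frac{2\Lambda}{\bar\eta\gamma^2Q}
\le\frac{16\,\tau e^{\chi\eps_\kappa}}{\bar\eta\gamma^2R}.
\]
This proves Theorem~\ref{thm:upper}.

\begin{remark}
Suppose that no device is absent, batches are full, and the server divides each update by $T_i^{(r)}$, as proposed in \cite{fednova}. Every sample then has total weight one per round in \eqref{eq:rep}. The proof applies with $\tau=\kappa=T_i=1$ and with $\nu$ replaced by $\nu\bar T$, and gives $\cL(\W^{(R)})\le16/(\bar\eta\gamma^2R)$ for large $R$. Thus normalization removes the factor $\kappa^A$ of Theorem~\ref{thm:lower}(i).
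\end{remark}

\subsection{Proof of Corollary \ref{cor}}
For (i), Assumption~\ref{as:f} holds with $\tau=\lfloor R^\beta\rfloor+1$, $T_i=1$ and $\kappa=\tau\bar T$. The right side of \eqref{eq:burn} is $\cO(R^{\beta(2+\chi)}\ln R)=o(R)$. So \eqref{eq:upper} applies for large $R$ and gives $\cL(\W^{(R)})=\cO(\tau^{1+\chi}/R)$.

For (ii), fix $\zeta\in(0,1)$ and let $\tau=\lceil\ln^2R\rceil$. The work on a sample in one round lies in $[0,n\bar T]$. We apply Hoeffding's inequality, a union bound over at most $nR$ pairs of a sample and a window, and the Borel--Cantelli lemma. Almost surely, for all large $R$, Assumption~\ref{as:f} holds with $T_i=(1-\zeta)\tau t_i$ and $\kappa=(1+\zeta)/(1-\zeta)$. The right side of \eqref{eq:burn} is $\cO(\ln^3R)$. Apply \eqref{eq:upper} and let $\zeta\to0$ along a sequence.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We specify binary datasets by vectors
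\[
\Z_a=\gamma\ee_0+\vv_a,\qquad\vv_a\perp\ee_0,\qquad\|\Z_a\|\le\sqrt2 ,
\]
where $\ee_0$ is a unit vector. Sample $a$ has feature $\Z_a/\sqrt2$ and label $1$. (Negating a feature and switching its label changes nothing.) The isometry $\mathbf{z}\mapsto(\ee_1-\ee_2)\mathbf{z}^\top/\sqrt2$ identifies these vectors with the matrices $\Z_a$ used above. Assumptions~\ref{as:b} and \ref{as:m} hold with $\W_\star=\ee_0$, and $\phi_a=1/(1+e^{u_a})$. From now on $\W^{(0)}=\mathbf{0}$ and all batches are full.

Call the dataset \emph{balanced} if some combination of all the $\vv_a$ with strictly positive coefficients is zero. On such data, a long period of equal speeds erases the past. This is a version of the residual convergence in \cite{soudry,wu2023}. Define
\[
\psi(\Y)=\ln\Big(\frac1n\sum_ae^{-\langle\vv_a,\Y\rangle}\Big),\qquad
\Y\in\operatorname{span}\{\vv_a\}.
\]

\begin{lemma}\label{lem:rec}
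Let the dataset be balanced. Suppose that $T_i^{(r)}=T\ge1$ for all $i$ and all large $r$. Then the component of $\W^{(r)}$ orthogonal to $\ee_0$ converges to the unique minimizer of $\psi$, and $r\cL(\W^{(r)})\to1/(\bar\eta T\gamma^2)$. Each $u_a(\W^{(r)})-\ln r$ converges to a limit that does not depend on the earlier schedule.
\end{lemma}

Starting from nearly equal margins, we speed up one device at a time. A \emph{plan} is a finite list of samples $a_k$ and masses $\mu_k>0$. Its \emph{planned margins} during stage $k$ are
\[
\hat u_a=\Big\langle\Z_a,\sum_{l<k}\mu_l\Z_{a_l}+t\Z_{a_k}\Big\rangle,\qquad0\le t\le\mu_k .
\]
The plan is \emph{admissible} if, throughout each stage $k$ and for all $a\ne a_k$,
\begin{equation}\label{eq:adm}
\hat u_{a_k}-\hat u_a<
\begin{cases}
0&\text{if $a$ and $a_k$ share a device},\\
1&\text{otherwise}.
\end{cases}
\end{equation}
Its \emph{depth} is $-\min_a\hat u_a$ at the end of the last stage. Margins are measured here in units of $\ln\kappa$. Condition \eqref{eq:adm} says that a speed advantage of $\kappa$ lets sample $a_k$ dominate the update.

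\begin{lemma}\label{lem:real}
If a balanced dataset has an admissible plan of depth greater than $A>0$, then statements (i) and (ii) of Theorem~\ref{thm:lower} hold for this dataset and this $A$.
\end{lemma}

It remains to construct deep plans. The sharp construction rests on a consequence of Hardy's inequality \cite{hardy}. Let $f(s)=\arctan\frac1{2s}$, a positive decreasing function.

\begin{lemma}\label{lem:hardy}
The kernel $\Gamma(s,s')=e^{-|s-s'|}-f(\max\{s,s'\})$ is positive semidefinite on $[\frac12,\infty)$.
\end{lemma}

\emph{The sharp construction.}
Let $\bar s=1/(2\gamma^2)$. For a large integer $J$, put $\Delta=(\bar s-\frac12)/J$ and $s_k=\bar s-k\Delta$ for $k\in[J]$. By Lemma~\ref{lem:hardy}, there are vectors $\vv_1,\dots,\vv_J$ with $\langle\vv_j,\vv_k\rangle=\Gamma(s_j,s_k)$. Their norms are at most $1$. Add $\vv_0=-\vartheta\sum_{k\ge1}\vv_k$ with a small $\vartheta>0$, so that the dataset is balanced. Give each sample its own device. For small enough $\vartheta$ and all $l\in[J]$,
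\begin{align}
\langle\vv_j,\vv_l\rangle&\ge-f(s_l)&&(0\le j\le J),\label{eq:g1}\\
\langle\vv_k,\vv_l\rangle&=e^{-(k-l)\Delta}-f(s_l)&&(l\le k\le J).\label{eq:g2}
\end{align}
The plan visits the samples $1,\dots,J$ in order, each with mass $\mu=1-e^{-\Delta}$. During stage $k$, \eqref{eq:g1} and \eqref{eq:g2} give, for every $j$,
\[
\hat u_k-\hat u_j\le\mu\sum_{l=1}^ke^{-(k-l)\Delta}<1 .
\]
Hence the plan is admissible. At its end, \eqref{eq:g2} gives
\[
\hat u_J<1+\mu\sum_{l=1}^J\big(\gamma^2-f(s_l)\big).
\]
As $J\to\infty$, the right side tends to $1+\int_{1/2}^{\bar s}(\gamma^2-f)$. An antiderivative of $f$ is $sf(s)+\frac14\ln(1+4s^2)$, and $sf(s)$ is increasing. So $\int_{1/2}^{\bar s}f\ge\ln\frac1\gamma-\frac14\ln2$, and the limit is at most
\[
\tfrac32+\tfrac14\ln2-\ln\tfrac1\gamma<\ln6-\ln\tfrac1\gamma .
\]
For large $J$ the depth therefore exceeds $\ln\frac1{6\gamma}$, and Lemma~\ref{lem:real} applies.

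\emph{Three devices.}
Let $J=\lfloor\log_{10}(1/\gamma)\rfloor\ge2$. For $j,k\in[J]$, prescribe
\[
\langle\vv_j,\vv_k\rangle=100^{\min\{j,k\}-J}\,d_{|j-k|},
\]
where $d_0=1$, $d_1=-4$, and $d_l=-1$ for $l\ge2$. After scaling to unit diagonal, this matrix has entries $10^{-|j-k|}d_{|j-k|}$ and is strictly diagonally dominant. So the vectors exist, and their norms are at most $1$. Add $\vv_0$ as before. The three devices hold the samples $\{1\}$, $\{2,4,\dots\}$ and $\{0,3,5,\dots\}$.

The plan visits $1,\dots,J-1$ with masses $\mu_k=100^{J-k}/6$. The component along $\ee_0$ adds the same amount to all planned margins, in total $\gamma^2\sum_k\mu_k<1/6$. Let $x_j$ be six times the remaining part of $\hat u_j$. Stage $k$ changes $x_k$ by $+1$, $x_{k+1}$ by $-4$, and all later coordinates by $-1$. For $1\le j<k$ it lowers $x_j$ by at most $4\cdot100^{j-k}$. For small $\vartheta$ we always have $|x_0|<1$.

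In stage $1$, $x_1-x_j\le5<6$ for all $j$, and sample $1$ is alone on its device. In stage $k\ge2$,
\[
x_k\le-k-1,\qquad x_{k+1}\ge-k-3,
\]
and $x_j>-k-1$ for all other $j$. Samples $k$ and $k+1$ are on different devices, so \eqref{eq:adm} holds. The plan ends with $x_J=-J-2$. Its depth thus exceeds $(J+1)/6>\frac1{14}\ln\frac1\gamma$. Lemma~\ref{lem:real} completes the proof of Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem \ref{thm:cube}}
We keep the conventions of Section~\ref{sec:lower}. Let $\lambda_j=2^{j-q}$. For each $\sigma\in\{\pm1\}^q$, one device holds the single sample
\[
\Z_\sigma=\gamma\ee_0+\sum_{j=1}^q\sigma_j\lambda_j\ee_j .
\]
This dataset is balanced, and $\|\Z_\sigma\|^2\le\frac14+\frac43<2$. Put $U=\gamma\langle\ee_0,\W\rangle$ and $X_j=\lambda_j\langle\ee_j,\W\rangle$. When all margins tend to infinity,
\begin{equation}\label{eq:prod}
\cL(\W)=(1+o(1))\,e^{-U}\prod_j\cosh X_j .
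\end{equation}
Let all devices take $T$ steps per round until a late round $r_0$. By Lemma~\ref{lem:rec}, at that time $X_j=o(1)$ and $r_0e^{-U}=(1+o(1))/(\bar\eta T\gamma^2)$, as $r_0\to\infty$.

Set $\xi=\frac12\ln\kappa$ and $t=\ln(2\cosh(\xi/2))$, and run stages $j=1,\dots,q$. In stage $j$, the devices with $\sigma_j=1$ take $T'$ steps and the others take $T$. The stage ends when its mass reaches $t/\lambda_j^2$.

The total mass of these stages is bounded independently of $r_0$. All margins therefore remain $\ln r_0+\cO(1)$, and each round has mass $\Theta(1/r_0)$. In stage $j$, the coefficient $\alpha_\sigma^{(r)}$ is proportional to $\exp(\xi\sigma_j-\sum_l\sigma_lX_l)$, up to a uniform factor $1+o(1)$. With mass as the time variable, \eqref{eq:rep} is thus an Euler scheme with vanishing steps and vanishing errors for
\[
\dot U=\gamma^2,\qquad
\dot X_l=\lambda_l^2\tanh\big(\xi\mathbf{1}\{l=j\}-X_l\big).
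\]
The right side is Lipschitz, so the iterates converge to the solution as $r_0\to\infty$.

In this solution, $X_j=0$ until stage $j$. That stage multiplies $\sinh(\xi-X_j)$ by $e^{-t}$, so it ends with $X_j=\xi/2$. The later stages multiply $\sinh X_j$ by $\exp(-t\sum_{l>j}4^{j-l})\ge e^{-t/3}$. Since $e^t\le(2\cosh(\xi/4))^2$, we have
\[
e^{-t/3}\ge\frac1{2\cosh(\xi/4)}=\frac{\sinh(\xi/4)}{\sinh(\xi/2)} .
\]
Thus every $X_j$ ends at or above $\xi/4$. Meanwhile $U$ grows by $\gamma^2t\sum_j4^{q-j}\le t/3$. By \eqref{eq:prod}, the round $R\ge r_0$ at which the last stage ends satisfies
\[
R\,\cL(\W^{(R)})\ge(1-o(1))\frac{\cosh^{q-1}(\xi/4)}{2\bar\eta T\gamma^2}.
\]
Lemma~\ref{lem:rec} allows any earlier schedule. We can therefore repeat the construction infinitely often, with errors tending to zero. This proves Theorem~\ref{thm:cube}.

\section{Conclusion}
On separable data, {\tt FedAvg} tolerates any stepsizes and any fixed differences between devices. Its last iterate is far more sensitive to changes of speed over time. The worst-case price of a large fluctuation $\kappa$ is $\kappa^{\ln(1/\gamma)+\cO(1)}$, and the same exponent sets the length of absence at which convergence is lost.

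Our lower bounds use adversarial schedules and produce recurring spikes of the loss. They do not say that the loss is large in most rounds. Three quantities remain undetermined: the additive constant in \eqref{eq:beta}, the exact power of $1/\gamma$ for a fixed $\kappa$, and the leading constant of the exponent for a fixed number of devices.

\appendices

\section{Proof of Lemma \ref{lem:mass}}
Since $\sum_k\phi_{(i,j,k)}<1$, we have $h_r\le\bar\eta\bar T$. For the same reason, $u_a(\W^{(r)})\le u_a(\D)+2\eta_l\bar T$ at every local iterate $\D$ of round $r$. Let $b=\ln(1+K\bar\eta\bar TR)$. From $0\le\phi_a\le e^{-u_a}$ we get $\phi_au_a\le b\phi_a+e^{-b}$. Summing over the contributions to \eqref{eq:rep} gives
\[
\sum_a\alpha_a^{(r)}u_a(\W^{(r)})\le(b+2\eta_l\bar T)h_r+K\bar\eta\bar Te^{-b}.
\]
Also $\|\W^{(r+1)}-\W^{(r)}\|^2\le2h_r^2\le2\bar\eta\bar Th_r$. Therefore
\[
\|\W^{(r+1)}\|^2\le\|\W^{(r)}\|^2+2Bh_r+2/R .
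\]
Let $H=\sum_{r<R}h_r$. Assumption~\ref{as:m} gives $\gamma H\le\langle\W_\star,\W^{(R)}-\W^{(0)}\rangle$. Hence
\begin{align*}
\gamma^2H^2&\le2\|\W^{(R)}\|^2+2\|\W^{(0)}\|^2\\
&\le4BH+4+4\|\W^{(0)}\|^2 .
\end{align*}
Solving this quadratic inequality gives $H\le M$.

\section{Proof of Lemma \ref{lem:flow}}
We may assume $S>0$. We prove the bound for each of the two terms in the definition of $\chi$.

\emph{The margin term.}
For $x>0$, consider the Moreau envelope
\[
F(\W,x)=\min_{\Y}\Big\{g(\Y)+\frac{\|\W-\Y\|^2}{4x}\Big\}.
\]
Let $\Y$ be the minimizer and put $\mathbf{P}=(\W-\Y)/(2x)=\nabla g(\Y)$. The function $F$ is continuously differentiable, with $\nabla_\W F=\mathbf{P}$ and $\partial_xF=-\|\mathbf{P}\|^2$. Convexity gives $g(\Y)-g(\W)\le-2x\|\mathbf{P}\|^2$. Inserting this in \eqref{eq:sub} yields
\[
\langle\dot\W,\mathbf{P}\rangle+\|\mathbf{P}\|^2\le\frac{\eps}{2x}.
\]
Let $x_0=\eps/4$, $x_1=x_0+S$ and $x=x_1-\theta$. The left side above is the derivative of $\theta\mapsto F(\W(\theta),x_1-\theta)$. Thus
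\begin{equation}\label{eq:env}
F(\W(S),x_0)\le F(\W(0),x_1)+\frac\eps2\ln\frac{x_1}{x_0}.
\end{equation}
We also have
\[
g(\W)-2x\le F(\W,x)\le g(\W)-\gamma^2x .
\]
The lower bound holds because $g$ is $\sqrt2$-Lipschitz. The upper bound follows from \eqref{eq:slope} at the point $\W+2\gamma x\W_\star$. Finally, $\ln z\le z-1$ gives
\[
\ln\frac{x_1}{x_0}=2\ln\frac2\gamma+\ln\frac{\gamma^2x_1}{\eps}
\le2\ln\frac2\gamma+\frac{\gamma^2x_1}{\eps}-1 .
\]
Substituting these bounds in \eqref{eq:env}, we obtain
\[
g(\W(S))-g(\W(0))\le\eps\ln\frac2\gamma-\frac{\gamma^2x_1}{2}.
\]
This suffices, since $x_1\ge S$.

\emph{The rank term.}
The left side of \eqref{eq:sub} is the derivative of $\frac12\|\W(\theta)-\Y\|^2$. Let $g_0$ be the minimum of $g$ on the path. Integrating \eqref{eq:sub} with $\Y=\W(0)+\gamma S\W_\star$ and using \eqref{eq:slope} gives
\[
g_0\le g(\W(0))+\eps-\gamma^2S/2 .
\]
It remains to show that $g(\W(S))\le g_0+2p\eps$. Suppose not. For $j=0,\dots,p$, let $\theta_j$ be the last time at which $g=g_0+2j\eps$, and put $\mathbf{Q}_j=\W(\theta_j)-\W(S)$. Fix $j<l$. On $[\theta_l,S]$ we have $g\ge g_0+2l\eps$. Integrate \eqref{eq:sub} over this interval, first with $\Y=\W(\theta_l)$ and then with $\Y=\W(\theta_j)$:
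\begin{align*}
\|\mathbf{Q}_l\|^2&\le2\eps(S-\theta_l),\\
\|\mathbf{Q}_j\|^2-\|\mathbf{Q}_j-\mathbf{Q}_l\|^2&\le-2\eps(S-\theta_l).
\end{align*}
Adding these gives $\langle\mathbf{Q}_j,\mathbf{Q}_l\rangle\le0$. By convexity, we also have $\langle\nabla g(\W(S)),\mathbf{Q}_j\rangle<0$ for every $j$.

These two properties force linear independence. Indeed, write a linear relation as an equality between positive combinations over two disjoint index sets. The inner product of the two sides is nonpositive, so both sides vanish. Pairing with $\nabla g(\W(S))$ shows that both sets are empty. We have thus found $p+1$ independent vectors in the span of the $\Z_a$, a contradiction.

\section{Proof of Lemma \ref{lem:disc}}
Let $H_s=\sum_a\alpha_{a,s}$ and $\theta_s=\sum_{s'<s}H_{s'}$. Interpolate linearly so that $\W(\theta_s)=\V_s$. Fix $s$ and define the probability vectors
\[
\rho_a=\alpha_{a,s}/H_s,\qquad\pi_a=\omega_ae^{-u_a(\V_s)}/\cE(\V_s).
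\]
On $[\theta_s,\theta_{s+1}]$ the velocity is $\dot\W=\sum_a\rho_a\Z_a$. By Jensen's inequality, the affine function
\[
g_s(\Y)=\sum_a\rho_a\big(\ln(\omega_a/\rho_a)-u_a(\Y)\big)
\]
lies below $g$. Its gradient is $-\dot\W$, and
\[
g(\V_s)-g_s(\V_s)=\sum_a\rho_a\ln(\rho_a/\pi_a).
\]
By hypothesis, $\rho_a\propto\pi_ae^{\xi_a}$ with $\xi_a\in[0,\ln\kappa']$. So this gap is at most $\ln\kappa'$. The gap also equals $\int_0^1t\Psi''(t)\,dt$, where $\Psi(t)=\ln\sum_a\pi_ae^{t\xi_a}$. Here $\Psi''$ is the variance of a variable with values in $[0,\ln\kappa']$, so $\Psi''\le\frac14\ln^2\kappa'$. Hence the gap is at most $\eps_{\kappa'}$.

The segment has length at most $\sqrt2h$, and $g-g_s$ is $2\sqrt2$-Lipschitz. Therefore $g-g_s\le\eps$ on the whole segment, which gives \eqref{eq:sub}. Lemma~\ref{lem:flow}, applied on $[\theta_s,\theta_N]$, yields
\[
\cE(\V_N)\le e^{\chi\eps}\cE(\V_s)\,e^{-\gamma^2(\theta_N-\theta_s)/2}.
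\]
The case $s=0$ gives the first claimed bound. For the second, use $c\,\cE(\V_s)\le H_s$ and sum over $s<N$:
\[
cN\cE(\V_N)\le e^{\chi\eps}\int_0^{\theta_N}e^{-\gamma^2(\theta_N-\theta)/2}\,d\theta
\le\frac{2e^{\chi\eps}}{\gamma^2}.
\]

\section{Proof of Lemma \ref{lem:rec}}
Apply Theorem~\ref{thm:upper} with $\tau=\kappa=1$, starting from the round at which the speeds become constant. It gives $\cL(\W^{(r)})\to0$. All margins tend to infinity and the local displacements tend to zero, so
\[
\alpha_a^{(r)}=(1+o(1))\frac{\bar\eta T}{n}e^{-u_a(\W^{(r)})}.
\]
In particular $h_r\to0$. Also $\sum_rh_r=\infty$, since otherwise the iterates would converge to a point with positive loss.

Let $U_r=\gamma\langle\ee_0,\W^{(r)}\rangle$, and let $\Y_r$ be the component of $\W^{(r)}$ orthogonal to $\ee_0$. By \eqref{eq:rep},
\begin{align*}
U_{r+1}&=U_r+\gamma^2h_r,\\
\Y_{r+1}&=\Y_r-h_r\big(\nabla\psi(\Y_r)+o(1)\big).
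\end{align*}
By balance, each nonzero $\Y\in\operatorname{span}\{\vv_a\}$ has inner products of both signs with the $\vv_a$. So $\psi$ is coercive and strictly convex, and it has a unique minimizer $\Y_\infty$. Its gradient and Hessian are bounded, which gives
\[
\psi(\Y_{r+1})\le\psi(\Y_r)-h_r\big(\|\nabla\psi(\Y_r)\|^2-o(1)\big).
\]
Fix $c>\min\psi$. By convexity and coercivity, $\|\nabla\psi\|$ is bounded away from zero on $\{\psi\ge c\}$. Since $\sum_rh_r=\infty$, the value $\psi(\Y_r)$ falls below $c$ infinitely often. For large $r$ it can increase only from below $c$, and then only by $o(1)$. As $c$ was arbitrary, $\Y_r\to\Y_\infty$.

It follows that $\cL(\W^{(r)})$ and $h_r/(\bar\eta T)$ both equal $(1+o(1))e^{\psi(\Y_\infty)-U_r}$. Thus $e^{U_{r+1}}-e^{U_r}$ tends to $\gamma^2\bar\eta Te^{\psi(\Y_\infty)}$, and so does $e^{U_r}/r$. The remaining claims follow, because $u_a(\W^{(r)})=U_r+\langle\vv_a,\Y_r\rangle$.

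\section{Proof of Lemma \ref{lem:real}}
Let $A'>A$ be the depth of the plan. The inequalities \eqref{eq:adm} are strict on compact intervals. After subdividing the stages, we may therefore assume that there are $\zeta>0$ and numbers $c_k$ such that, throughout stage $k$,
\begin{itemize}[leftmargin=*]
\item $\hat u_{a_k}\le c_k$;
\item $\hat u_a\ge c_k+4\zeta$ for the other samples on the device of $a_k$;
\item $\hat u_a\ge c_k+4\zeta-1$ for the samples on other devices.
\end{itemize}
Below, $C$ denotes constants that depend only on the data, the plan and the stepsizes.

\emph{The schedule.}
We alternate recovery periods and bursts. During recovery, every device takes one step per round. By Lemma~\ref{lem:rec}, whatever happened before, we can start a burst at an arbitrarily late round $r_0$ at which $|u_a-\ln r_0|\le C$ for all $a$. In case (i), $\kappa$ is a fixed large integer and $r_0$ is taken large relative to it. In case (ii), we put $\kappa=\lfloor r_0^\beta\rfloor$. Let $b=\ln\kappa$.

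Stage $k$ of the burst consists of \emph{cycles}. In one cycle, the device of $a_k$ takes $\kappa$ steps and every other device takes one.
\begin{itemize}[leftmargin=*]
\item In case (i), a cycle is a single round.
\item In case (ii), a cycle has $\kappa$ rounds. The device of $a_k$ takes one step in each of them. The other devices are present only in the first.
\end{itemize}
The stage ends after the first round in which the mass given to $\Z_{a_k}$ during this stage reaches $b\mu_k$. The next stage begins a new cycle. In case (ii), we also end the burst as soon as some margin of the server iterate is at most $-\zeta b$. Absences in case (ii) are shorter than $\kappa\le r_0^\beta$, as required.

\emph{The iterates follow the plan.}
Define the \emph{error} as the mass given so far in the burst to samples other than the current $a_k$, plus the overshoots of the completed stages. We show by induction over rounds that the error is at most a constant.

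Suppose that the error was at most $\sqrt b$ at the start of each round so far. At those times the margins differ from $\ln r_0+b\hat u_a$ by at most $C+2\sqrt b$, where $\hat u_a$ is taken at the corresponding point of the plan. In case (i), all margins are at least $\ln r_0-Cb$. For large $r_0$, the local steps of a round then change them by at most $1$. In case (ii), gradients are evaluated only at server iterates. In both cases a round has mass at most $\bar\eta$.

Take $b$ so large that $C+2\sqrt b+1\le\zeta b$, and put $\bar u=\ln r_0+b(c_k+\zeta)$. At every gradient evaluation of stage $k$ we have $-\zeta b\le u_{a_k}\le\bar u$. Therefore
\[
\phi_{a_k}=\frac{e^{-u_{a_k}}}{1+e^{-u_{a_k}}}\ge\tfrac12e^{-\bar u-\zeta b}.
\]
For the other samples on the same device, $\phi_a\le e^{-\bar u-2\zeta b}$. For the samples on other devices, $\phi_a\le\kappa e^{-\bar u-2\zeta b}$.

In a complete cycle, the samples other than $a_k$ thus receive at most $2n\kappa^{-\zeta}$ times the mass of $a_k$. In an unfinished cycle, the same ratio holds on the device of $a_k$, and the other devices contribute at most $\bar\eta$. Each overshoot is at most $\bar\eta$. Summing over the stages, the error after the current round is at most $C(1+b\kappa^{-\zeta})\le C$. This is below $\sqrt b$ for large $\kappa$, which closes the induction. The lower bound on $\phi_{a_k}$ also shows that each stage ends.

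\emph{The loss after a burst.}
If the burst completes the plan at round $R$, then some margin is at most $\ln r_0-A'b+C$. In case (i), this number is positive for large $r_0$. Since $\ln(1+z)\ge z/2$ on $[0,1]$ and $R\ge r_0$, we get
\[
R\,\cL(\W^{(R)})\ge\frac{e^{-C}}{2n}\kappa^{A'}\ge\frac{\kappa^A}{\bar\eta\gamma^2}
\]
for all large $\kappa$.

In case (ii), $\beta A'>1$, so $\ln r_0-A'b+C\to-\infty$ as $r_0\to\infty$. A burst that ends early has a margin at most $-\zeta b$, which also tends to $-\infty$. Since $\cL\ge-\min_au_a/n$, the loss at the end of a burst tends to infinity with $r_0$.

Running infinitely many bursts proves both statements.

\section{Proof of Lemma \ref{lem:hardy}}
Fix finitely many points $s_k\ge\frac12$ and reals $c_k$. Put
\begin{align*}
P&=\sum_{j,k}c_jc_ke^{-|s_j-s_k|},\\
Q&=\sum_{j,k}c_jc_kf(\max\{s_j,s_k\}).
\end{align*}
We must show that $Q\le P$. Define
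\begin{gather*}
x(t)=\sum_kc_kf(\max\{t,s_k\}),\\
G(t)=\sum_{s_k\le t}c_ke^{s_k-t},\qquad N(t)=\sum_{s_k\le t}c_k .
\end{gather*}
Integrals without limits are over $[\frac12,\infty)$. Expanding the squares gives $P=2\int G^2$ and $Q=\int|f'|N^2\ge0$. Since $x'=f'N$ almost everywhere and $|f'(t)|=2/(1+4t^2)$, we have
\[
2Q=\int(1+4t^2)\,x'^2 .
\]
As $x(t)=\cO(1/t)$, integration by parts yields
\begin{align*}
\int(x-x')^2&=\int x'^2+\int x^2+x(\tfrac12)^2,\\
\int(x+2tx')^2&=\int4t^2x'^2-\int x^2-x(\tfrac12)^2 .
\end{align*}
The nonnegativity of the second line is Hardy's inequality. Adding the two lines shows that $\int(x-x')^2\le2Q$.

Finally, $x(s)=\int_s^\infty e^{s-t}(x-x')(t)\,dt$. By the Cauchy--Schwarz inequality,
\[
Q=\sum_kc_kx(s_k)=\int G\,(x-x')\le\sqrt{P/2}\,\sqrt{2Q}.
\]
Hence $Q\le P$.

\end{document}
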